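\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The optimal oracle complexity of uncertainty quantification\\ for subgradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the minimiser $x^*(\theta)$ of a nonsmooth convex function, as a function of an uncertain parameter $\theta$, from noisy subgradients. McMeel and Parpas gave a restarted subgradient method for the chaos coefficients of $x^*$. If the truncation error decays like $m^{-s}$ and a local error bound holds with exponent $\phi$, their theorem corresponds to $O(\eps^{-2(1-\phi)-1/s}\log(1/\eps))$ subgradient evaluations. For a unique minimiser we reduce this to $O(\eps^{-2(1-\phi)-\phi/s})$ when $s>1/2$, and to $O(\eps^{-1/s})$ when $s<1/2$. We prove that no algorithm does better. These rates are instances of one bound that holds for every orthonormal basis and every decay of the truncation error, and that is sharp for every such decay. The method enforces pointwise convex constraints in any basis, which covers the box constraint of the Lov\'asz extension.
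\end{abstract}

\section{Introduction}
The data of a convex program are often known only through a distribution. Let $f(\cdot,\theta)$ be convex on a set $K\subseteq\R^q$, and let $\theta$ have law $\pi$. The minimiser $x^*(\theta)$ is then a random vector, and we would like to compute it as a function of $\theta$. One could solve a separate problem for each of many sampled parameters, but this ignores any regularity of $x^*$. Chaos expansion methods expand $x^*$ in an orthonormal basis of $L^2_\pi$ and optimise over the coefficients.

For nonsmooth $f$ this approach was analysed by McMeel and Parpas \cite{MP22}. Their main result (Theorem 4.2 there) waits until the number $M$ of basis functions is large enough for the truncated optimum to be $\eps$-accurate. One further outer loop of the restarted method of \cite{YL18} then gives a $3\eps$-accurate solution. The loop has $O(\log(1/\eps))$ stages of $O((G^2+V^2)b^2/\eps^2)$ steps, where $b$ bounds the radius of the $\eps$-level sets and $G^2+V^2$ bounds the second moment of the estimated truncated subgradient. If a subgradient at a single $\theta$ has second moment $\sigma^2$, the Monte Carlo estimate of $M$ coefficients has second moment $M\sigma^2$ per sample. The number of evaluations in that loop is therefore of order
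\begin{equation}\label{eq:old}
\frac{\sigma^2}{\eps^2}\,M\,b^2\log\frac1\eps .
\end{equation}

\begin{example}\label{ex:intro}
Let $K=\R^2$, $b\ge2\eps/\sigma$ and $f(x,\theta)=(\eps/b)|x_1|+(\sigma/2)|x_2-\chi(\theta)|$. Suppose that keeping $m$ terms of $\chi$ leaves an error $1/(m+1)$, and that subgradients carry Gaussian noise of total variance $\sigma^2/2$. The first term makes the level sets as wide as $b$, and the second forces $M$ to be of order $1/\eps$. For $b=\sqrt\eps$, the count \eqref{eq:old} is of order $\eps^{-2}\log(1/\eps)$. We will see that $O(\eps^{-3/2})$ evaluations are enough.
\end{example}

The loss in \eqref{eq:old} comes from searching for all $M$ coefficients at the scale $b$, although most of them are much smaller. In this paper we determine what the problem really costs.

\subsection{Our Contributions}
Let $k(r)$ be the number of basis functions needed for truncation error $r$, and put $r_j=2^{-j}b$. Our results concern the quantity
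\begin{equation}\label{eq:new}
\frac{\sigma^2}{\eps^2}\Bigg[\,b^2\sum_{j\le0}k(r_j)+\Bigg(\sum_{j=0}^{J}r_j\sqrt{k(r_j)}\Bigg)^{2}\Bigg],
\qquad J=\Big\lceil\log_2\frac{3\sigma b}{\eps}\Big\rceil .
\end{equation}
\begin{itemize}
\item We find a $3\eps$-accurate solution with an expected total number of evaluations at most an absolute constant times \eqref{eq:new} (Theorem \ref{thm:main}). This is never of larger order than \eqref{eq:old}. When the truncation error decays like $m^{-s}$ and $b\asymp\eps^\phi$, it is smaller by the factor $\eps^{-(1-\phi)\min(2,1/s)}\log(1/\eps)$, for $s\ne1/2$.
\item We prove matching lower bounds for all algorithms, including those that choose $\theta$ adaptively (Theorem \ref{thm:lower}). As a bound valid for all bases, \eqref{eq:new} is sharp for every function $k$, up to absolute constants in front and in the argument of $k$. For the Fourier, Legendre and Haar bases it is sharp for exponential decay and for every polynomial decay with $s\neq 1/2$.
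\item The basis is arbitrary and may be unbounded, as the Hermite basis is. The constraint $x(\theta)\in K$ is met at every $\theta$ using only projections in $\R^q$. In \cite{MP22} this constraint led to a change to piecewise constant functions.
\item The polynomial and exponential rates are also attained without knowing the decay (Corollaries \ref{cor:unknown} and \ref{cor:rates}).
\end{itemize}
Our radius $b$ refers to the untruncated problem and is measured from one minimiser. The theorem of \cite{MP22} uses constants of the truncated problems, measured from their solution sets, and these can be smaller on a particular problem. The comparisons above are for a common bound $b$. Proposition \ref{prop:set} shows that \eqref{eq:new} fails for every algorithm if our radius is replaced by the distance to the solution set.

\subsection{Previous Work}
Cr\'epey, Fort, Gobet and Stazhynski \cite{CFGS20} proved asymptotic convergence of stochastic approximation with a growing chaos basis. For smooth and strongly convex $f$, rates were given by McMeel and Parpas \cite{MP21} for a growing bounded basis, and by Dong, Grigas and Gupta \cite{DGG25} for a fixed one. Lin, Luo and Hong \cite{LLH25} solve smooth strongly convex problems inexactly at design points and fit a function to the results. The first phase of our method is of this type. Without smoothness it does not suffice, because an error $b$ in the solution can cost $\sigma b$ in function value.

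Related rates are known in nonparametric regression. Zhang and Simon \cite{ZS22} use a different step size for each coefficient in least squares, and Zhan \cite{Z26} obtains the rate $N^{-2s/(2s+1)}$ for online quantile regression. Following the chaining approach of \cite{GG15}, Liautaud, Gaillard and Wintenberger \cite{LGW25} obtain optimal regret over Besov balls with wavelets, for convex and for exp-concave losses. These exponents correspond to $\phi=0$ and $\phi=1/2$ below. Intermediate rates are familiar for empirical risk minimisation under a Bernstein condition, where whole loss functions are observed; see for example \cite{CLL20}. The second sum in \eqref{eq:new} is an analogue of Dudley's entropy integral. We know of no earlier optimal bound for a subgradient oracle that covers all error bounds, bases and rates of decay.

Several of our tools are borrowed. Restarts under an error bound are studied in \cite{JN14,YL18,XLY16}. The distance travelled from the starting point was proposed as a restart diagnostic in \cite{PDF20}, with a different test from ours. We fit coefficients by the randomised Kaczmarz method \cite{SV09,N10}, with Christoffel sampling \cite{CM17} on a growing sequence of spaces as in \cite{K19}. Our treatment of constraints adapts a reduction of Cutkosky and Orabona \cite{CO18}. The lower bounds use the information-theoretic approach of \cite{RR11,ABRW12}.

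\section{Preliminaries}
Let $(\Theta,\pi)$ be a probability space and $\psi_1,\psi_2,\dots$ an orthonormal basis of real $L^2_\pi$. We expand $\R^q$-valued functions as $z=\sum_iu_i\psi_i$ with $u_i\in\R^q$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\pi$ for the $L^2_\pi$ norm, $L^2_m$ for the expansions in $\psi_1,\dots,\psi_m$, and $P_m$ for the orthogonal projection onto $L^2_m$, with $P_0=0$. The Christoffel density is
\[
w_m=\frac1m\sum_{i=1}^m\psi_i^2,\qquad \int w_m\,d\pi=1 .
\]
Let $K\subseteq\R^q$ be nonempty, closed and convex, with Euclidean projection $\Pi$. The feasible set $\Omega$ consists of the square integrable functions with values in $K$.

\begin{definition}[UQ problem]
Let $f:K\times\Theta\to\R$ be measurable and convex in its first argument, and let $x^*\in\Omega$ be such that $x^*(\theta)$ minimises $f(\cdot,\theta)$ for each $\theta$. The error of $x\in\Omega$ is
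\[
\Delta(x)=\int\big(f(x(\theta),\theta)-f(x^*(\theta),\theta)\big)\,\pi(d\theta).
\]
A random $\hat x\in\Omega$ is \emph{$\delta$-accurate} if $\E\Delta(\hat x)\le\delta$.
\end{definition}
This is the error that the proofs in \cite{MP22} bound. Subtracting a function of $\theta$ from $f$ changes no subgradient, so from now on we take $f(x^*(\theta),\theta)=0$.

\begin{assumption}\label{as:oracle}
An oracle call at $(x,\theta)\in K\times\Theta$ returns a vector $g$, a measurable function of $(x,\theta)$ and of fresh randomness, such that $\E|g|^2\le\sigma^2$ and
$f(x',\theta)\ge f(x,\theta)+\langle\E g,x'-x\rangle$ for all $x'\in K$.
\end{assumption}
In particular $f(\cdot,\theta)$ is $\sigma$-Lipschitz. We measure cost by the total number $N$ of oracle calls, and we suppose that $\pi$ and the measures $w_m\pi$ can be sampled. The sublevel set and its radius are
\[
S_\eps=\{x\in\Omega:\|f(x(\cdot),\cdot)\|_\pi\le\eps\},\qquad B_\eps=\sup_{x\in S_\eps}\|x-x^*\|_\pi .
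\]

\begin{assumption}\label{as:class}
We have $\eps>0$, $b\ge2\eps/\sigma$ and a nonincreasing sequence $a=(a_m)_{m\ge0}$ tending to $0$ such that:
\begin{itemize}
\item[(i)] $B_\eps\le b$;
\item[(ii)] some $y\in S_\eps$ satisfies $\|y-P_my\|_\pi\le a_m$ for all $m\ge0$.
\end{itemize}
\end{assumption}
For a unique minimiser, the local error bound of \cite[Definition 5.1]{MP22} gives (i) with $b=c\eps^\phi$. In (ii) one may take $y=x^*$, or an $\eps$-accurate truncated optimum as in \cite[Theorem 4.2]{MP22}. We set
\[
k(r)=\min\{m\ge0:a_m\le r\},\qquad H(r)=\sum_{l\ge0}k(2^lr).
\]
We keep $r_j$ and $J$ as in \eqref{eq:new}, so that $\eps/(6\sigma)<r_J\le\eps/(3\sigma)$, and we denote the quantity \eqref{eq:new} by $\cost[a]$. Its first sum is $H(b)$.

\section{Algorithm Formulation}
The method has two phases. The coarse phase uses the error bound to come within distance $O(b)$ of $x^*$, working only with the coefficients that are visible at that scale. The fine phase brings the function error down to $O(\eps)$ in one run, with smaller steps for later coefficients. Throughout we fix
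\[
\rho=\frac{\eps}{2b},\qquad T=\Big\lceil\frac{576\,\sigma^2}{\rho^2}\Big\rceil .
\]

The coarse phase solves problems at single values of $\theta$. We control their initial errors only on average over $\theta$, so the subroutine must decide for itself how long to run. It continues for as long as it moves away from its starting point at a steady speed.

\begin{algo}[Stopped subgradient subroutine]\label{alg:sg}
Input: $\theta$, a point $x_0\in K$ and a scale $h>0$.
\begin{enumerate}
\item With $\eta=h/(\rho T)$, iterate $x_{t+1}=\Pi(x_t-\eta g_t)$, where $g_t$ is the reply at $(x_t,\theta)$.
\item Stop at $\tau=\min\{t\ge T:|x_t-x_0|\le ht/(2T)\}$ and return $x_\tau$.
\end{enumerate}
\end{algo}

\begin{algo}[Fitting subroutine]\label{alg:fit}
Input: a level $m$, a function $z=\sum_{i\le m}u_i\psi_i$ and a radius $r$. Repeat the following $8m$ times, then return $z$.
\begin{enumerate}
\item Draw $\theta\sim w_m\pi$. Run Algorithm \ref{alg:sg} with $x_0=\Pi z(\theta)$ and $h=r\sqrt{w_m(\theta)}$, and call its output $X$.
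\item For all $i\le m$ simultaneously, set $u_i\leftarrow u_i+\dfrac{\psi_i(\theta)}{m\,w_m(\theta)}\,(X-z(\theta))$.
\end{enumerate}
\end{algo}

\begin{algo}[Multilevel subgradient method]\label{alg:full}
Input: an integer $L\ge0$ and levels $0=m_{-L}\le m_{-L+1}\le\dots\le m_J$.
\begin{enumerate}
\item \emph{Coarse phase.} Start from $z=0$. For $j=-L+1,\dots,0$, update $z$ by Algorithm \ref{alg:fit} with level $m_j$ and radius $r_j$. Call the result $z_0$.
\item If $m_J=0$, return the constant $\Pi0$. Otherwise put $A=\sum_{j=0}^Jr_j\sqrt{m_j}$ and $n=\lceil324\,\sigma^2A^2/\eps^2\rceil$. For $i\le m_J$ put
\[
\gamma_i=\frac{\eps\,r_j}{9\sigma^2A\sqrt{m_j}},\qquad\text{where $j\ge0$ is the first index with } i\le m_j .
\]
\item \emph{Fine phase.} For $t=0,\dots,n-1$, draw $\theta\sim\pi$, put $\zeta=z_t(\theta)$, and obtain $g$ at $(\Pi\zeta,\theta)$. Let $\nu=(\zeta-\Pi\zeta)/|\zeta-\Pi\zeta|$, with $\nu=0$ if $\zeta\in K$. Form $z_{t+1}$ by
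\[
u_i\leftarrow u_i-\gamma_i\,\psi_i(\theta)\,(g+2\sigma\nu),\qquad i\le m_J .
\]
\item Return $\hat x(\theta)=\Pi\bar z(\theta)$, where $\bar z=\frac1n\sum_{t<n}z_t$.
\end{enumerate}
\end{algo}
The output is one finite expansion followed by the projection $\Pi$. The expansion itself need not be feasible.

\section{Generic Convergence of the Multilevel Method}
We analyse the method first at a fixed parameter, then at a fixed level, and then as a whole. Assumptions \ref{as:oracle} and \ref{as:class} are in force in this section.

\subsection{Fixed Parameter Convergence}
The bound on $B_\eps$ is a statement about functions of $\theta$. We begin by turning it into a growth condition at each $\theta$.

\begin{lemma}\label{lem:slope}
There is a measurable $e:\Theta\to[0,\infty]$ with $\|e\|_\pi\le b$ such that
\[
f(x,\theta)\ge\rho\,|x-x^*(\theta)|\qquad\text{whenever }x\in K\text{ and }|x-x^*(\theta)|>e(\theta).
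\]
\end{lemma}
\begin{proof}
Let $U(\theta)=\{x\in K:f(x,\theta)<\rho|x-x^*(\theta)|\}$, which is open in $K$. Let $e(\theta)$ be the supremum of $|x-x^*(\theta)|$ over $U(\theta)$, or $0$ if this set is empty. The growth condition holds by definition.

Fix a dense sequence in $K$. Among its first $n$ points, let $x_n(\theta)$ be the point of $U(\theta)$ farthest from $x^*(\theta)$, breaking ties by index. If there is none, let $x_n(\theta)=x^*(\theta)$. Then $x_n\in\Omega$ and $|x_n-x^*|\uparrow e$, so $e$ is measurable. If $\|e\|_\pi>b$, there are $n$ and $t\in(0,1]$ such that $x=x^*+t(x_n-x^*)$ has $b<\|x-x^*\|_\pi\le2b$. Convexity gives $0\le f(x(\theta),\theta)\le\rho|x(\theta)-x^*(\theta)|$. Since $2b\rho=\eps$ we get $x\in S_\eps$, which contradicts $B_\eps\le b$.
\end{proof}

The next lemma says that Algorithm \ref{alg:sg} contracts any initial error, at a cost linear in that error. The linearity lets us average over $\theta$ without losing a logarithm. Lemmas \ref{lem:sg}, \ref{lem:fit} and \ref{lem:fine} are proved in Appendix \ref{app:fixed}.

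\begin{lemma}\label{lem:sg}
Suppose $e(\theta)<\infty$ and let $D=|x_0-x^*(\theta)|$. Then Algorithm \ref{alg:sg} satisfies
\[
\E\tau\le16\,T\Big(1+\frac Dh\Big),\qquad
\E|x_\tau-x^*(\theta)|^2\le2e(\theta)^2+\frac{D^2+h^2}{8}.
\]
\end{lemma}

\subsection{Convergence at a Fixed Level}
One call of the fitting subroutine halves our bound on the distance to $y$.

\begin{lemma}\label{lem:fit}
Let $r\ge b$ and $m\ge k(r)$. If the input $z\in L^2_m$ of Algorithm \ref{alg:fit} satisfies $\E\|z-y\|_\pi^2\le144r^2$, then its output satisfies $\E\|z-y\|_\pi^2\le36r^2$. The expected number of oracle calls is at most $1920\,mT$.
\end{lemma}

For the fine phase we have a weighted form of the usual subgradient estimate. It does not use Assumption \ref{as:class}(i).

\begin{lemma}\label{lem:fine}
Let $M=m_J$, and let $u_i^0$ and $y_i$ be the coefficients of $z_0$ and $y$. For any positive step sizes $\gamma_i$ and any $n\ge1$, steps 3 and 4 of Algorithm \ref{alg:full} give
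\[
\E\Delta(\hat x)\le\Delta(y)+3\sigma\|y-P_My\|_\pi+\frac1{2n}\sum_{i\le M}\frac{\E|u_i^0-y_i|^2}{\gamma_i}+\frac{9\sigma^2}{2}\sum_{i\le M}\gamma_i .
\]
\end{lemma}

\subsection{Overall Complexity}
We can now state the main result. It is proved in Appendix \ref{app:overall}, together with its corollary.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Under Assumptions \ref{as:oracle} and \ref{as:class}, run Algorithm \ref{alg:full} with $2^Lb\ge a_0$ and $m_j\ge k(r_j)$ for $-L\le j\le J$. Then $\hat x\in\Omega$,
\[
\E\Delta(\hat x)\le3\eps\qquad\text{and}\qquad
\E N\le C_1\frac{\sigma^2}{\eps^2}\Bigg[b^2\sum_{j=-L}^0m_j+\Bigg(\sum_{j=0}^Jr_j\sqrt{m_j}\Bigg)^2\Bigg].
\]
In particular, the levels $m_j=k(r_j)$ give $\E N\le C_1\cost[a]$. If $L=0$, these conclusions hold without Assumption \ref{as:class}(i).
\end{theorem}

To compare with \eqref{eq:old}, suppose that $y$ is an $\eps$-accurate optimum at level $M$ and that nothing else is known about its coefficients. Then we can take $k(r)\le M$ for all $r$, so $\cost[a]\le(L+4)M\sigma^2b^2/\eps^2$, which is at most of the order \eqref{eq:old}. Any decay of the coefficients lowers the bound.

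The proof also shows that $\E\|z_0-x^*\|_\pi^2\le49b^2$. So the coarse phase alone gives the mean of $x^*(\theta)$, and its law in the $2$-Wasserstein distance, with root mean square error at most $7b$.

The method of \cite{MP22} does not need to know how many basis functions suffice. We can match this by adding an outer loop. Let $L$ be the least positive integer with $2^Lb\ge a_0$. Put $\omega_{-L}=0$, $\omega_j=j^{-2}+L^{-1}$ for $-L<j<0$, and
\[
\omega_j=4^jc_j^2,\qquad c_j=\frac1{(j+1)^2}+\frac1{(J+1-j)^2}+\frac1{J+1}\qquad(0\le j\le J).
\]
In outer loop $i=0,1,\dots$ we run Algorithm \ref{alg:full} afresh with $m_j=\max_{j'\le j}\lfloor2^i\omega_{j'}\rfloor$. We abandon the loop if it asks for more than $640\,C_12^i\sigma^2b^2/\eps^2$ calls. This uses only $\sigma,\eps,b$ and $a_0$.

\begin{corollary}\label{cor:unknown}
Let $n^*=\max\{1,\max_{-L<j\le J}k(r_j)/\omega_j\}$ and $i^*=\lceil\log_2n^*\rceil$. The first completed loop with $i\ge i^*$ returns a $4\eps$-accurate solution. The expected number of calls made in all loops up to that point is $O(n^*\sigma^2b^2/\eps^2)$.
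\end{corollary}

\section{Optimality of the Bound}
Fix $\pi$, the basis, and $\sigma,\eps,b,a$. Consider algorithms that know these data, choose their queries $(x,\theta)$ and their stopping time adaptively and at random, and return any function in $\Omega$. Let $N^*$ be the infimum of the worst-case value of $\E N$, over algorithms that are $4\eps$-accurate on every problem satisfying Assumptions \ref{as:oracle} and \ref{as:class}.

\begin{definition}
The basis is \emph{$\lambda$-flat} if $\int\sqrt{w_m}\,d\pi\ge\lambda>0$ for all $m\ge1$.
\end{definition}
By Cauchy--Schwarz, $1\le\int w_m^{1/2}d\pi\int w_m^{3/2}d\pi$, so a basis is flat if the $w_m$ are bounded in $L^{3/2}_\pi$. This holds for the Fourier and Haar bases, where $w_m\le2$. It also holds for the Legendre basis and its tensor products, which are bounded in $L^3_\pi$ by Bernstein's inequality $|\psi_i(\theta)|\le C(1-\theta^2)^{-1/4}$.

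\begin{theorem}\label{thm:lower}
Let $b\ge2\eps/\sigma$, and let $a$ be any nonincreasing sequence tending to $0$. The following bounds hold already for $K=\R$.
\begin{itemize}
\item[(a)] For every $\lambda$-flat basis, with positive constants depending only on $\lambda$,
\[
N^*\ge c_\lambda\frac{\sigma^2}{\eps^2}\max_{0\le j\le J}r_j^2\,H(C_\lambda r_j).
\]
\item[(b)] There is an orthonormal basis of $L^2[0,1]$ for which, with an absolute constant $c>0$,
\[
N^*\ge c\,\frac{\sigma^2}{\eps^2}\Bigg(\sum_{j=0}^Jr_j\sqrt{k(576\,r_j)}\Bigg)^2 .
\]
\end{itemize}
Consequently, there are absolute constants $c',C'>0$ such that the supremum of $N^*$ over all $\pi$ and all bases lies between $c'\,\cost[a/C']$ and $C_1\cost[a]$.
\end{theorem}
The proof is in Appendix \ref{app:lower}. We next explain why $B_\eps$ is measured from a single minimiser. For $\sigma=1$, $b=2\eps$ and $a=(1,0,0,\dots)$, we have $\cost[a]=O(\log(1/\eps))$. With the distance to the solution set in place of $B_\eps$, the cost can be exponentially larger.

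\begin{proposition}\label{prop:set}
Consider problems on $\Theta=[0,1]$, of arbitrary dimension $q$, with $\sigma=1$, that have a constant minimiser of norm $1$, and in which $f(x,\theta)$ equals the distance from $x$ to $\arg\min f(\cdot,\theta)$. An algorithm that is $4\eps$-accurate on all of them needs $\Omega(\eps^{-2})$ expected calls in the worst case.
\end{proposition}
\begin{proof}
Let $\pi$ be uniform, and split $[0,1]$ into $q$ equal cells. Draw independent uniform signs $\xi_1,\dots,\xi_q$, and give each cell an independent uniform label in $\{1,\dots,q\}$. On a cell with label $i$ put $f(x,\theta)=|x_i-\xi_i/\sqrt q|$, with $K=\R^q$ and exact subgradients. The constant $\xi/\sqrt q$ is a minimiser.

We may let a call reveal the label $i$ of its cell and the sign $\xi_i$. Suppose $\E N\le q/4$. With probability at least $1/2$, half of the cells and half of the signs are unseen at the end. In that case each unseen cell has an unseen sign with conditional probability at least $1/2$, and then its expected error is at least $q^{-1/2}$. Hence $\E\Delta(\hat x)\ge1/(8\sqrt q)$. Take $q$ to be the largest integer below $(32\eps)^{-2}$.
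\end{proof}
The rate $\eps^{-2}$ is attained on these problems by Theorem \ref{thm:main} with $\psi_1=1$ and $L=0$.

\section{Special Classes: Local Error Bounds and Submodular Minimisation}
\subsection{Rates under a Local Error Bound}
We now evaluate the bounds for $b=c\eps^\phi$. The case $\phi=0$, $c\ge a_0$ requires no error bound at all.

\begin{corollary}\label{cor:rates}
Fix $\sigma$, $a_0>0$, $\phi\in[0,1]$ and $c\ge2/\sigma$, and let $b=c\eps^\phi$. As $\eps\to0$, the expected cost in Theorem \ref{thm:main} with $m_j=k(r_j)$, and that in Corollary \ref{cor:unknown}, are at most of the following order.
\[
\begin{array}{ll|l}
\text{truncation error}&&\text{oracle calls}\\ \hline
a_m=a_0(m+1)^{-s},& s>1/2&\eps^{-2(1-\phi)-\phi/s}\rule{0pt}{13pt}\\[2pt]
a_m=a_0(m+1)^{-s},& s=1/2&\eps^{-2}\big(1+(1-\phi)\log(1/\eps)\big)^2\\[2pt]
a_m=a_0(m+1)^{-s},& 0<s<1/2&\eps^{-1/s}\\[2pt]
a_m=a_0\exp(-m^{1/d}),& d\ge1,\ \phi>0&\eps^{-2(1-\phi)}\log^{d+1}(1/\eps)
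\end{array}
\]
In the first, third and fourth rows this is the exact order of $N^*$ for every flat basis. In the second row it is the exact order of the supremum of $N^*$ over bases.
\end{corollary}
\begin{proof}
In the first three rows $k(r)=\lceil(a_0/r)^{1/s}\rceil-1$. Thus $b^2H(b)=O(b^{2-1/s})$ and $r_j^2k(r_j)=O(r_j^{2-1/s})$. The resulting bound on the second sum in \eqref{eq:new} is dominated by $j=0$ if $s>1/2$ and by $j=J$ if $s<1/2$. It has $J+1$ equal terms if $s=1/2$. In the last row $k(r)=\lceil\log^d(a_0/r)\rceil$ for $r\le a_0$, so $H(b)\asymp\log^{d+1}(1/\eps)$ and the first sum dominates.

For Corollary \ref{cor:unknown} we bound $b^2k(r_j)/\omega_j$. For $j<0$ use $\omega_j\ge j^{-2}$ in the first three rows and $\omega_j\ge1/L$ in the last. For $j\ge0$ the ratio is $r_j^2k(r_j)/c_j^2$. Keep only the first term of $c_j$ in rows one and four, the second term in row three, and the third term in row two. This gives the same orders.

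For the lower bounds, use Theorem \ref{thm:lower}(a) with a sufficiently large fixed $j$ if $\phi=0$ in row one, with $j=0$ otherwise in rows one and four, and with $j=J$ in row three. Use part (b) in row two.
\end{proof}

Theorem \ref{thm:lower}(a) also limits linear convergence. If every $a_m$ is positive, then $H(r)/\log(1/r)\to\infty$ as $r\to0$. So even for $\phi=1$, no method is $4\eps$-accurate on the class with $O(\log(1/\eps))$ oracle calls in a flat basis.

\subsection{Submodular Minimisation}
Let $F_\theta$ be a submodular function on subsets of $\{1,\dots,q\}$, and let
\[
f(x,\theta)=\int_0^1F_\theta(\{i:x_i\ge t\})\,dt,\qquad x\in K=[0,1]^q,
\]
be its Lov\'asz extension. It is convex and has the same minimum as $F_\theta$ \cite{F05}. Here $\Pi$ clips each coordinate. Thresholding $\hat x(\theta)$ at a uniform $t$ gives a set whose expected excess value, averaged over $\theta$, is $\Delta(\hat x)$.

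Each $f(\cdot,\theta)$ is polyhedral, but this does not give $B_\eps=O(\eps)$, because the slope degenerates where the optimal set changes. For instance, let $f(x,\theta)=(\theta-\frac12)x$ with $\theta$ uniform on $[0,1]$. Flipping the solution on $|\theta-\frac12|\le\eps^{2/3}$ shows that $B_\eps\ge\eps^{1/3}$ for small $\eps$. The following guarantee needs no error bound.

\begin{corollary}
Let $\theta$ be uniform on $[0,1]$, let Assumption \ref{as:oracle} hold, and suppose that some choice of optimal set changes only finitely often with $\theta$. In the cosine basis, Algorithm \ref{alg:full} followed by thresholding gives sets with expected excess value at most $3\eps$ after $O(\eps^{-2}\log^2(1/\eps))$ calls.
\end{corollary}
\begin{proof}
The indicator vector $x^*$ of the optimal set is a step function, so its $i$th coefficient is $O(1/i)$. Assumption \ref{as:class}(ii) therefore holds with $y=x^*$ and $a_m=a_0(m+1)^{-1/2}$ for some $a_0$. Apply Theorem \ref{thm:main} with $b=a_0$ and $L=0$.
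\end{proof}
This applies to minimum $s$--$t$ cuts whose nonnegative edge weights are affine in $\theta$. We do not claim that the rate is optimal within that subclass.

\section{Conclusion}
We have found the number of noisy subgradients needed to solve a convex problem as a function of an uncertain parameter, given the radius of its sublevel set and the decay of its chaos expansion. For polynomial decay and $\phi<1$, the result improves the bound of \cite{MP22} by a power of $\eps$. It holds in any basis and under pointwise constraints.

For a prescribed flat basis and a general decay, our upper and lower bounds can still differ by a factor of order $J^2$, as they do at $s=1/2$. We have counted only oracle calls, have not optimised the constants, and have not tested the method numerically.

\appendix
\section{Fixed Parameter and Fixed Level Proofs}\label{app:fixed}
\subsection{Proof of Lemma \ref{lem:sg}}
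We drop $\theta$ from the notation and write $\E_t$ for expectation given the first $t$ replies. Put $v=\eta\rho=h/T$. By the choice of $T$,
\begin{equation}\label{eq:noise}
\eta^2\sigma^2\le\frac{v^2T}{576}=\frac{h^2}{576\,T}.
\end{equation}

\emph{Running time.} The subgradient inequality gives $\E_t|x_{t+1}-x^*|^2\le|x_t-x^*|^2+\eta^2\sigma^2$. Let $\mu_n=\E\min(\tau,n)$. By optional stopping,
\[
\E|x_{\min(\tau,t)}-x^*|^2\le D^2+\eta^2\sigma^2\mu_n\qquad(t\le n).
\]
Let $t_0=\lceil T(1+4D/h)\rceil$, so that $t_0\ge T$ and $vt_0\ge4D$. If $t>t_0$ and $\tau>t$, then $|x_t-x^*|>vt/2-D\ge vt/4$. Markov's inequality and \eqref{eq:noise} give
\[
\mu_n=\sum_{t=0}^{n-1}\Pp(\tau>t)\le t_0+1+\frac{16(D^2+\eta^2\sigma^2\mu_n)}{v^2t_0}\le2t_0+1+\frac{\mu_n}{36}.
\]
Hence $\mu_n\le4t_0\le16T(1+D/h)$. Letting $n\to\infty$ proves the first claim.

\emph{Tracking a shrinking ball.} Put $\ell_t=\max(e,D-vt)$. Let $Y_t=(|x_t-x^*|-\ell_t)_+$ be the distance from $x_t$ to the ball of radius $\ell_t$ about $x^*$, so that $Y_0=0$. We claim that
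\begin{equation}\label{eq:drift}
\E_tY_{t+1}^2\le Y_t^2+\eta^2\sigma^2 .
\end{equation}
Let $p$ be the projection of $x_t$ onto the ball of radius $\ell_{t+1}$, and let $\alpha=|x_t-p|$. Since $\ell_{t+1}\ge\ell_t-v$, we have $\alpha\le Y_t+v$. The map $\Pi$ does not increase the distance to $x^*$, so $Y_{t+1}\le|x_t-\eta g_t-p|$. If $\alpha>0$, then $|x_t-x^*|>e$ and $x_t-p$ is a positive multiple of $x_t-x^*$. The subgradient inequality and Lemma \ref{lem:slope} then give $\langle\E_tg_t,x_t-p\rangle\ge\rho\alpha$. This also holds if $\alpha=0$. Therefore
\[
\E_tY_{t+1}^2\le\alpha^2-2v\alpha+\eta^2\sigma^2\le(\alpha-v)_+^2+\eta^2\sigma^2,
\]
which proves \eqref{eq:drift}.

Let $Z_t=Y_t^2/\max(t,T)^2$. By \eqref{eq:drift}, $\E_tZ_{t+1}\le Z_t+\eta^2\sigma^2/\max(t+1,T)^2$. Optional stopping and Fatou's lemma yield
\begin{equation}\label{eq:stopped}
\E Y_\tau^2\le\eta^2\sigma^2\,\E\tau\le\frac{h^2+hD}{36},\qquad
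\E Z_\tau\le\frac{2\eta^2\sigma^2}{T}\le\frac{v^2}{288}.
\end{equation}

\emph{Stopping too early.} On the event $\{\ell_\tau>e\}$, the stopping rule gives
\[
D-v\tau/2\le|x_\tau-x^*|\le D-v\tau+Y_\tau .
\]
So $Z_\tau\ge v^2/4$ there, and the event has probability at most $1/72$ by \eqref{eq:stopped}. Thus $\E\ell_\tau^2\le e^2+D^2/72$. Since $|x_\tau-x^*|\le\ell_\tau+Y_\tau$,
\[
\E|x_\tau-x^*|^2\le2e^2+\frac{D^2}{36}+\frac{h^2+hD}{18}\le2e^2+\frac{D^2+h^2}{8}.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:fit}}
If $m=0$, then $z=0$ and $\|y\|_\pi\le r$, so there is nothing to prove. Let $m\ge1$, $w=w_m$ and $p=P_my$. We have $\|y-p\|_\pi\le r$, and $\|y-x^*\|_\pi\le b$ because $y\in S_\eps$. So $\|p-x^*\|_\pi\le2r$.

Condition on the current $z$, put $\mathcal E=\|z-p\|_\pi^2$, and let $\mathcal E^+$ be this quantity after one update. Let $U\in\R^{m\times q}$ be the coefficient matrix of $z-p$, and let $\Psi=(\psi_i(\theta))_{i\le m}$, so that $|\Psi|^2=mw(\theta)$. The update is
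\[
U^+=\Big(I-\frac{\Psi\Psi^{\top}}{|\Psi|^2}\Big)U+\frac{\Psi\,(X-p(\theta))^{\top}}{|\Psi|^2}.
\]
The two terms are orthogonal, and so
\[
\mathcal E^+=\mathcal E-\frac{|z(\theta)-p(\theta)|^2}{mw(\theta)}+\frac{|X-p(\theta)|^2}{mw(\theta)} .
\]
We average over $\theta\sim w\pi$. Since $z-p$ vanishes where $w$ does,
\begin{equation}\label{eq:kacz}
\E[\mathcal E^+\mid z]=\Big(1-\frac1m\Big)\mathcal E+\frac1m\int_{\{w>0\}}\E\big[|X-p(\theta)|^2\,\big|\,z,\theta\big]\,\pi(d\theta).
\end{equation}
Apply Lemma \ref{lem:sg} with $D\le|z(\theta)-x^*(\theta)|$ and $h^2=r^2w(\theta)$. The integrand in \eqref{eq:kacz} is at most
\[
4e^2+\tfrac14\big(|z-x^*|^2+r^2w\big)+2|x^*-p|^2 .
\]
As $\|e\|_\pi\le r$ and $\|z-x^*\|_\pi^2\le2\mathcal E+8r^2$, the integral is at most $\mathcal E/2+15r^2$. Hence
\[
\E\mathcal E^+-30r^2\le\Big(1-\frac1{2m}\Big)\big(\E\mathcal E-30r^2\big).
\]
Initially $\E\mathcal E\le144r^2$, and this bound persists. After $8m$ updates, $\E\mathcal E\le(30+114\exp(-4))r^2\le33r^2$. The error bound follows from $\|z-y\|_\pi^2=\mathcal E+\|y-p\|_\pi^2$.

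By Lemma \ref{lem:sg} and Cauchy--Schwarz, the expected cost of one update, given $z$, is at most
\[
16T\int_{\{w>0\}}\Big(1+\frac{|z-x^*|}{r\sqrt w}\Big)w\,d\pi\le16T\Big(1+\frac{\|z-x^*\|_\pi}{r}\Big).
\]
At every update $\E\|z-x^*\|_\pi\le12r+2r$. So each of the $8m$ updates costs at most $240T$ in expectation.\qed

\subsection{Proof of Lemma \ref{lem:fine}}
For $\zeta\in\R^q$ put $\tilde f(\zeta,\theta)=\inf_{x\in K}\{f(x,\theta)+\sigma|\zeta-x|\}$, a convex function of $\zeta$. Let $\delta=|\zeta-\Pi\zeta|$. Since $f$ is $\sigma$-Lipschitz and $|\zeta-x|\ge|\Pi\zeta-x|$ for $x\in K$,
\begin{equation}\label{eq:ext}
f(\Pi\zeta,\theta)\le\tilde f(\zeta,\theta)\le f(\Pi\zeta,\theta)+\sigma\delta .
\end{equation}
Fix $\zeta$ and $\theta$, and put $\tilde g=g+2\sigma\nu$, so that $\E|\tilde g|^2\le9\sigma^2$. For $x\in K$ we have $\langle\nu,\Pi\zeta-x\rangle\ge0$, and thus $\langle\nu,\zeta-x\rangle\ge\delta$. It follows that
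\begin{equation}\label{eq:surr}
\langle\E\tilde g,\zeta-x\rangle\ge f(\Pi\zeta,\theta)-f(x,\theta)-\sigma\delta+2\sigma\delta\ge\tilde f(\zeta,\theta)-f(x,\theta).
\end{equation}
Let $W_t=\sum_{i\le M}|u_i^t-y_i|^2/\gamma_i$, where $u^t_i$ are the coefficients of $z_t$. Expanding the update gives
\[
W_{t+1}=W_t-2\langle\tilde g,z_t(\theta)-P_My(\theta)\rangle+|\tilde g|^2\sum_{i\le M}\gamma_i\psi_i(\theta)^2 .
\]
Write $z_t-P_My=(z_t-y)+(y-P_My)$ and use \eqref{eq:surr} with $x=y(\theta)$. Since $\int\psi_i^2\,d\pi=1$,
\[
\E W_{t+1}\le\E W_t-2\,\E\!\int\tilde f(z_t(\theta),\theta)\,\pi(d\theta)+2\Delta(y)+6\sigma\|y-P_My\|_\pi+9\sigma^2\sum_{i\le M}\gamma_i .
\]
Sum over $t<n$ and divide by $2n$. The lemma follows because \eqref{eq:ext} and convexity give
\[
f(\hat x(\theta),\theta)\le\tilde f(\bar z(\theta),\theta)\le\frac1n\sum_{t<n}\tilde f(z_t(\theta),\theta).\tag*{\qed}
\]

\section{Overall Complexity Proofs}\label{app:overall}
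\subsection{Proof of Theorem \ref{thm:main}}
At the start, $\|z-y\|_\pi\le a_0\le r_{-L}$. By Lemma \ref{lem:fit} and induction, $\E\|z-y\|_\pi^2\le36r_j^2$ after round $j$. So the coarse phase ends with $z_0\in L^2_{m_0}$ and $\E\|z_0-y\|_\pi^2\le36b^2$. Its expected cost is at most $1920\,T\sum_{j\le0}m_j$, and $T\le2305\,\sigma^2b^2/\eps^2$. If $L=0$ this phase is empty, and Assumption \ref{as:class}(i) has not been used.

We have $\Delta(y)\le\eps$, because $y\in S_\eps$. If $m_J=0$, no call is made and $\Delta(\hat x)\le\Delta(y)+\sigma\|y\|_\pi\le2\eps$. Otherwise we bound the remaining three terms in Lemma \ref{lem:fine}. The truncation term is at most $3\sigma r_J\le\eps$.

Let $I_0=\{1,\dots,m_0\}$ and $I_j=\{m_{j-1}+1,\dots,m_j\}$ for $1\le j\le J$. Since $|I_j|\le m_j$,
\[
\frac{9\sigma^2}2\sum_i\gamma_i\le\frac{\eps}{2A}\sum_{j=0}^Jr_j\sqrt{m_j}=\frac\eps2 .
\]
Next, $\sum_{i\in I_j}\E|u^0_i-y_i|^2\le36r_j^2$ for every $j$. For $j=0$ this is the bound on $z_0$. For $j\ge1$ the $u_i^0$ vanish, and the sum is at most $a_{m_{j-1}}^2\le4r_j^2$. Therefore
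\[
\frac1{2n}\sum_i\frac{\E|u_i^0-y_i|^2}{\gamma_i}\le\frac1{2n}\sum_{j=0}^J36r_j^2\,\frac{9\sigma^2A\sqrt{m_j}}{\eps r_j}=\frac{162\,\sigma^2A^2}{n\eps}\le\frac\eps2 .
\]
Adding up gives $\E\Delta(\hat x)\le3\eps$. Finally $A\ge r_J>\eps/(6\sigma)$, so the fine phase makes $n\le360\,\sigma^2A^2/\eps^2$ calls.\qed

\subsection{Proof of Corollary \ref{cor:unknown}}
For $j<0$ the $\omega_j$ increase with $j$, are at most $2$, and have sum at most $3$. Also $\omega_0\le9$ and $\sum_jc_j\le4.3$. So in loop $i$ we have $\sum_{j\le0}m_j\le12\cdot2^i$ and
\[
\sum_{j=0}^Jr_j\sqrt{m_j}\le2^{i/2}b\sum_{j=0}^J2^{-j}\Big(\sqrt2+\sum_{j'=0}^j2^{j'}c_{j'}\Big)\le12\cdot2^{i/2}b .
\]
The cost bound of Theorem \ref{thm:main} is thus at most a quarter of the limit on loop $i$.

For $i\ge i^*$ we have $m_j\ge k(r_j)$, since $k(r_j)$ is an integer not exceeding $2^i\omega_j$. By Markov's inequality such a loop is completed with probability at least $3/4$. As $\Delta\ge0$, its expected error given completion is at most $3\eps/(3/4)=4\eps$. The loops are independent, so this bound holds for the first completed one. Loop $i^*+l$ is needed with probability at most $4^{-l}$, while the limits double from loop to loop. The expected total cost is therefore at most three times the limit on loop $i^*$.\qed

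\section{Lower Bound Proofs}\label{app:lower}
We use problems with $K=\R$ and
\begin{equation}\label{eq:hard}
f(x,\theta)=\beta(\theta)|x-x^*(\theta)|,\qquad g=\beta(\theta)\,\mathrm{sign}(x-x^*(\theta))+\mathcal N(0,\sigma^2/2),
\end{equation}
where $\beta$ is a fixed function with $\eps/b\le\beta\le\sigma/2$. They satisfy Assumptions \ref{as:oracle} and \ref{as:class}(i). We draw $x^*$ at random in such a way that Assumption \ref{as:class}(ii) always holds with $y=x^*$. Expectations include this draw. We write $I(\cdot\,;\cdot)$ for mutual information, and $\mathcal T$ for the transcript of the algorithm, including its internal randomness.

\subsection{Two Information Inequalities}
\begin{lemma}\label{lem:info}
Let $x^*$ be determined by independent finite random vectors $\xi$ and $\xi'$. Suppose that outside a set $\Theta'$ it depends only on $\xi'$, and that $\beta$ is constant on $\Theta'$. If $N'$ counts the calls in $\Theta'$, then $I(\xi;\mathcal T)\le\beta^2\,\E N'/\sigma^2$.
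\end{lemma}
\begin{proof}
Pad transcripts with blanks to make them infinite sequences. Let $\Pp_{\xi,\xi'}$ be the law of $\mathcal T$ given $(\xi,\xi')$. Let $\mathbb Q_{\xi'}$ be its law when all replies in $\Theta'$ are replaced by pure noise. One such reply has divergence at most $\beta^2/\sigma^2$ from pure noise. By the chain rule, $\KL(\Pp_{\xi,\xi'}\|\mathbb Q_{\xi'})\le\beta^2\E[N'\mid\xi,\xi']/\sigma^2$. By independence, $I(\xi;\mathcal T)\le I(\xi;\mathcal T\mid\xi')$, and the latter is at most the mean of these divergences.
\end{proof}

\begin{lemma}\label{lem:rd}
Let $\varphi_1,\dots,\varphi_m$ be orthonormal for a probability measure $\mu$, with $\int(\frac1m\sum_i\varphi_i^2)^{1/2}d\mu\ge\lambda$. Let $\xi$ be uniform on $\{\pm1\}^m$ and $V_\xi=m^{-1/2}\sum_i\xi_i\varphi_i$. If the function $W\in L^1(\mu)$ is determined by a random variable $Y$, then
\[
\E\|W-V_\xi\|_{L^1(\mu)}\ge\frac\lambda2-C_0\sqrt{\frac{I(\xi;Y)}m},
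\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a value of $Y$ and put $\Phi(\xi)=\|W-V_\xi\|_{L^1(\mu)}$. This is a convex $m^{-1/2}$-Lipschitz function on $\R^m$. Let $P$ be the uniform law on the signs. By symmetry and Khintchine's inequality, $\E_P\Phi\ge\E_P\|V_\xi\|_{L^1(\mu)}\ge\lambda/2$.

Talagrand's inequality \cite{T88} states that a convex $\ell$-Lipschitz function of uniform signs differs from its median by more than $t$ with probability at most $4\exp(-t^2/(8\ell^2))$. In its equivalent moment generating form, it gives an absolute $C_0$ such that
\[
\log\E_P\exp\big(-t(\Phi-\E_P\Phi)\big)\le\frac{C_0^2t^2}{4m}\qquad(t>0).
\]
Let $P_Y$ be the conditional law of $\xi$ given $Y$. The Donsker--Varadhan inequality gives
\[
\E_{P_Y}\Phi\ge\frac\lambda2-\frac{\KL(P_Y\|P)}t-\frac{C_0^2t}{4m}.
\]
Optimise over $t$, average over $Y$, and use Jensen's inequality with $\E\,\KL(P_Y\|P)=I(\xi;Y)$.
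\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Part (a).} Fix $r=r_j$ with $0\le j\le J$, and take the constant slope $\beta=\min(\eps/r,\sigma/2)$. Then $\beta\ge\eps/b$. Also $\beta\ge\eps/(12r)$, because $r>\eps/(6\sigma)$. A $4\eps$-accurate output therefore has $\E\|\hat x-x^*\|_{L^1(\pi)}\le48r$.

Let $Q=2^p$ be the least power of two with $Q\ge200/\lambda$. For $l\ge0$ put $h_l=Q^{l+1}r$ and $n_l=k(2h_l)$. Only finitely many $n_l$ are nonzero. With independent uniform sign vectors $\xi^l$, define
\[
x^*=\sum_{l:\,n_l\ge1}h_lV_l,\qquad V_l=n_l^{-1/2}\sum_{i\le n_l}\xi^l_i\psi_i .
\]
Given $m$, let $l$ be the largest index with $n_l>m$; if there is none, $x^*=P_mx^*$. Then $\|x^*-P_mx^*\|_\pi\le\sum_{l'\le l}h_{l'}\le2h_l<a_m$. So Assumption \ref{as:class}(ii) holds.

For $n_l\ge1$ let $W_l=(\hat x-\sum_{l'>l}h_{l'}V_{l'})/h_l$, which is determined by $\mathcal T$ and $\xi^{>l}=(\xi^{l'})_{l'>l}$. We have
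\[
\E\|W_l-V_l\|_{L^1(\pi)}\le\frac{48r+\sum_{l'<l}h_{l'}}{h_l}\le\frac{50}Q\le\frac\lambda4 .
\]
Lemma \ref{lem:rd} and independence give $I(\xi^l;\mathcal T\mid\xi^{>l})=I(\xi^l;\mathcal T,\xi^{>l})\ge\lambda^2n_l/(16C_0^2)$. We sum over $l$ by the chain rule and apply Lemma \ref{lem:info} with $\Theta'=\Theta$:
\[
\frac{\lambda^2}{16C_0^2}\sum_ln_l\le\frac{\eps^2}{r^2\sigma^2}\,\E N .
\]
Since $k$ is nonincreasing, $H(2Qr)\le p\sum_ln_l$. This proves (a) with $C_\lambda=2Q$.

\medskip
\emph{Part (b).} Let $Q=288$. For $0\le j\le J$ put $k_j=k(2Qr_j)$ and $n_j=k_j-k_{j-1}$, where $k_{-1}=0$. Let $A'=\sum_jr_j\sqrt{n_j}$. From $\sqrt{k_j}\le\sum_{j'\le j}\sqrt{n_{j'}}$ we get $\sum_jr_j\sqrt{k_j}\le2A'$. It is therefore enough to prove $\E N\ge c\sigma^2A'^2/\eps^2$, and we may assume $A'>0$. Indices with $n_j=0$ are omitted below.

Split $[0,1]$ into intervals $\Theta_j$ of lengths $p_j=r_j\sqrt{n_j}/A'$, and split $\Theta_j$ into $n_j$ equal cells. For $k_{j-1}<i\le k_j$, let the $\psi_i$ be the normalised indicators of the cells of $\Theta_j$. Complete these functions to an orthonormal basis. On each cell of $\Theta_j$ let $x^*=\pm Qr_j/\sqrt{p_j}$, with independent uniform signs. The restriction of $x^*$ to $\Theta_j$ has norm $Qr_j$. So for $k_{j-1}\le m<k_j$ we have $\|x^*-P_mx^*\|_\pi\le2Qr_j<a_m$, and the remainder vanishes for $m\ge k_J$.

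Call $j$ \emph{good} if $p_j\ge4^{-j-1}$. The good intervals have total length at least $2/3$. On a good $\Theta_j$ take the slope $\beta_j=\min(\sigma/2,\,2\eps\sqrt{p_j}/r_j)$, and elsewhere take $\eps/b$. These slopes are allowed in \eqref{eq:hard}. For good $j$, since $r_j>\eps/(6\sigma)$,
\[
\frac{\eps\sqrt{p_j}}{12\,r_j}\le\beta_j\le\frac{2\eps\sqrt{p_j}}{r_j}.
\]
Let $N_j$ be the expected number of calls in $\Theta_j$, and let $\iota_j$ be the mutual information between $\mathcal T$ and the signs in $\Theta_j$. Lemma \ref{lem:info} and the identity $n_jr_j^2=p_j^2A'^2$ give
\[
\frac{\iota_j}{n_j}\le\frac{4\eps^2N_j}{\sigma^2A'^2p_j}.
\]
Apply Lemma \ref{lem:rd} to the uniform law on $\Theta_j$ and the functions $\sqrt{p_j}\,\psi_i$, for which $\lambda=1$. The expected contribution of a good $\Theta_j$ to $\Delta(\hat x)$ is at least
\[
\frac{Q\eps p_j}{12}\Big(\frac12-C_0\sqrt{\frac{\iota_j}{n_j}}\Big)\ge24\eps\Big(\frac{p_j}2-\frac{2C_0\eps\sqrt{p_jN_j}}{\sigma A'}\Big).
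\]
Summing over good $j$ and using Cauchy--Schwarz,
\[
4\eps\ge24\eps\Big(\frac13-\frac{2C_0\eps\sqrt{\E N}}{\sigma A'}\Big).
\]
Hence $\E N\ge\sigma^2A'^2/(12C_0\eps)^2$, which proves (b).

\medskip
For the last assertion, note that replacing $a$ by $a/C'$ replaces $k(r)$ by $k(C'r)$. Part (a), with the Fourier basis and $j=0$, bounds the first term of $\cost[a/C']$, and part (b) bounds the second. The upper bound is Theorem \ref{thm:main}.\qed

\end{document}
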